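# On Dual Bounds for Chance-Constrained Knapsack Problems with Sampled Gaussian Weights: A Cube-Root Gap That Is Nearly Tight under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the optimal value of a chance-constrained multidimensional knapsack problem with finite support can be bounded in polynomial time. The instances have $n$ items, a fixed number of rows, a fixed risk level, capacities proportional to $n$, and uniformly random profits. The weights are independent and normal, with means and standard deviations of constant order. The number of sampled scenarios lies between $n^{3/2}$ and a polynomial in $n$. We prove three statements that hold with high probability, for binary as well as continuous variables. First, all multi-disjunctive, mixing, and quantile inequalities together leave a gap of $\Omega(n)$. Second, one new inequality reduces the gap to $O(n^{1/3})$. It is computed in polynomial time from the instance and the parameters of the distribution. Third, if learning with errors (LWE) is hard for polynomial-size circuits, then every polynomial-time bound that is valid for all inputs leaves a gap of at least $n^{1/3-\varepsilon}$ for every $\varepsilon>0$. Under this assumption, every exact algorithm thus needs superpolynomial time on almost all of these instances.

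*2020 Mathematics Subject Classification.* 90C11, 90C15, 90C57, 68Q17.

*Key words and phrases.* Chance constraints, Valid inequalities, Closures, Dual bounds, Average-case complexity.

## 1. Introduction

The chance-constrained multidimensional knapsack problem (CCMKP) with a set $\mathcal S$ of $N$ equiprobable scenarios reads

$$\max_{x\in X}\ c^\top x\quad\text{s.t.}\quad p(\{s\in\mathcal S: A^sx\le b\})\ge 1-\tau . \tag{1}$$

Here, $A^s\in\mathbb R^{m\times n}$ contains the weights in scenario $s$, $b$ contains the capacities, and $p(\bar{\mathcal S})=|\bar{\mathcal S}|/N$. We denote the optimal value by $v_B$ if $X=\{0,1\}^n$ and by $v_C$ if $X=[0,1]^n$.

This problem is a standard test for chance-constrained solvers. The scenarios are usually obtained by adding independent normal noise to a base matrix [1, 6, 20]. Cattaruzza, Labbé, Petris, Roland, and Schmidt [6] introduce multi-disjunctive inequalities and show that they improve the dual bounds on such instances. Still, most of their larger instances remain unsolved. We ask whether better inequalities can close the remaining gap.

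We study an asymptotic version of this benchmark. Fix $m\ge1$, $\tau\in(0,1)$, $\kappa\in(0,1/2)$, and $K\ge 3/2$. A *sampled instance* is defined as follows.

- The matrices $\mu,\sigma\in[\kappa,1]^{m\times n}$ and the capacities are arbitrary, subject to $\kappa n\le b_j\le(1-\kappa)\sum_i\mu_{ji}$.
- The profits $c_i$ are independent and uniform on $[0,1]$.
- We have $n^{3/2}\le N\le n^K$ and $A^s_{ji}=\mu_{ji}+\sigma_{ji}\xi^s_{ji}$, where the $\xi^s_{ji}$ are standard normal and independent of each other and of $c$.

Implicit constants may depend on $m,\tau,\kappa,K$, and $n$ is assumed to be large. "With high probability" (w.h.p.) means with probability $1-o(1)$. Algorithms read real numbers to polynomially many digits. This causes no difficulty because our estimates tolerate changes of $O(1)$ in the capacities. We write $[a:a']$ for a range of integers, $\mathbb 1$ for the all-ones vector, $e_j$ for a unit vector, and $A_j$ for row $j$ of a matrix $A$.

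**Outline and Contributions.** Section 2 discusses earlier work. Section 3 recalls the known inequalities and introduces *spectral* valid inequalities. Like the inequalities of [6], they select a subset of scenarios and a row in each of them, but they bound all columns jointly by an eigenvalue. The next sections prove that the following statements hold w.h.p. for a sampled instance.

- Given $\mu$ and $\sigma$, one can compute in polynomial time one spectral inequality that yields a gap of $O(n^{1/3})$; see Theorem 1 in Section 4.
- The multi-disjunctive, mixing, and quantile closures together have a gap of $\Omega(n)$; see Theorem 2 in Section 5.
- Under the LWE assumption, every polynomial-time bound that is valid for all inputs has a gap of at least $n^{1/3-\varepsilon}$; see Theorem 3 in Section 6.

The same trade-off lies behind the first and the third statement. Changing $\ell$ items of a good solution perturbs the load in a scenario by a random amount of order $\sqrt\ell$ and costs order $\ell^2/n$ in reduced profit. The maximum of $\sqrt\ell-\ell^2/n$ is of order $n^{1/3}$. An eigenvalue certifies that no change gains more than $O(\sqrt \ell)$, and LWE allows us to hide a change that gains almost that much. Section 7 lists some open questions.

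## 2. Literature Review

Dual bounds for chance constraints with finite support come from mixing inequalities [14], coefficient strengthening [18, 20], Lagrangian duals [1], and quantile cuts [24]. The multi-disjunctive inequalities of [6] extend the disjunctive cuts of [18]. Their closure is compared with the quantile closure in [6] for covering problems, while the knapsack case is studied numerically. Further families appear in [7, 17]. We are not aware of earlier results on the order of the best efficiently computable bound for sampled instances.

The situation is different without scenarios. Random deterministic knapsack problems with a fixed number of rows have very small integrality gaps and are typically solved in polynomial time [3, 8, 10]. We take the technique of counting items with small reduced profit from this line of work. A single-row chance constraint with known normal weights admits an approximation scheme [11], and sampling yields statistical bounds for the underlying problem [15]. Such bounds rely on the distribution, whereas an exact solver needs a bound that is valid for the given scenarios.

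Eigenvalue certificates for all subsets of a sample are common in robust statistics [21]. Our hardness proof plants a solution that cannot be detected, as is done in [2] for spin glasses. The planted distribution is of the "Gaussian pancake" type [5], and its construction from LWE samples follows the idea of Gupte, Vafa, and Vaikuntanathan [13]. The closest uses of this construction that we know are the hardness results for learning halfspaces in [9, 22]. In our setting, the hidden direction must also be a feasible and more profitable knapsack solution, which determines the exponent.

## 3. Valid Inequalities

In this section, the matrices $A^s$ are arbitrary.

### 3.1. Multi-Disjunctive, Mixing, and Quantile Inequalities

The usual formulation of (1) has indicators $y^s$ and the constraints

$$A^sx\le b+M^s(1-y^s),\quad s\in\mathcal S,\qquad \frac1N\sum_{s}y^s\ge1-\tau, \tag{2}$$

where $M^s_j\ge\max_{x\in[0,1]^n}A^s_jx-b_j$.

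Let $\bar{\mathcal S}\subseteq\mathcal S$ satisfy $R=p(\bar{\mathcal S})-\tau>0$, and let $W=\{w\in[0,1/N]^{\bar{\mathcal S}}:\sum_sw^s=R\}$. For multipliers $\lambda^s\in\mathbb R^m_{\ge0}$, the inequality

$$\sum_{i=1}^n x_i\,\min_{w\in W}\sum_{s\in\bar{\mathcal S}}w^s(\lambda^s)^\top A^s_{\cdot i}\ \le\ \max_{w\in W}\sum_{s\in\bar{\mathcal S}}w^s(\lambda^s)^\top b \tag{3}$$

is valid. Since we do not normalize $\lambda^s$, this family contains both the covering and the multi-disjunctive inequalities of [6].

Next, suppose that the polytopes $P^s=\{x\in[0,1]^n:A^sx\le b\}$ are nonempty. For $\eta\in\mathbb R^n$, let $\beta^s=\min_{x\in P^s}\eta^\top x$ and let $\bar\beta$ be the $(\lfloor\tau N\rfloor+1)$-th largest of these values. The mixing inequalities [14] are

$$\eta^\top x\ge\bar\beta+\sum_{l=1}^{\ell}(\beta^{s_l}-\beta^{s_{l+1}})\,y^{s_l}, \tag{4}$$

where $\beta^{s_1}\ge\dots\ge\beta^{s_\ell}\ge\beta^{s_{\ell+1}}:=\bar\beta$. The case $\ell=0$ gives the quantile cuts.

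### 3.2. Spectral Valid Inequalities

Fix $\mu\in[0,1]^{m\times n}$ and a reference point $\hat x\in\{0,1\}^n$, and put $E^s=A^s-\mu$. For $u\in[0:n]^m$, let

$$D^s(u)=\max_j\,(u_j+E^s_j\hat x-b_j),$$

and let $j(s)$ attain the maximum. For $t\in[1:n]$, define

$$\mathcal S(u,t)=\{s:D^s(u)\ge t\},\qquad Q(u,t)=\frac1N\sum_{s\in\mathcal S(u,t)}\frac{(E^s_{j(s)})^\top E^s_{j(s)}}{D^s(u)^2}.$$

Let $\Lambda(u,t)>0$ be an upper bound on the largest eigenvalue of $Q(u,t)$ that exceeds it by at most $n^{-3}$. Finally, put

$$H(u)=\max_{t\in[1:n]}\frac{(p(\mathcal S(u,t))-\tau)^+}{\Lambda(u,t)} .$$

**Proposition 1.** *For all $\pi\in\mathbb R^m_{\ge0}$ and $\nu\ge0$, every $x\in[0,1]^n$ that satisfies the chance constraint also satisfies*

$$\pi^\top\mu x-\nu\|x-\hat x\|_1\ \le\ \alpha:=\max_{u\in[0:n]^m}\{\pi^\top(u+\mathbb 1)-\nu H(u)\}. \tag{5}$$

*Proof.* Let $u=\lfloor\mu x\rfloor$ and $d=x-\hat x$. If $x$ satisfies a scenario $s\in\mathcal S(u,t)$, then

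$$0\ge A^s_{j(s)}x-b_{j(s)}\ge D^s(u)+E^s_{j(s)}d,$$

and thus $(E^s_{j(s)}d)^2\ge D^s(u)^2$. These scenarios have probability at least $p(\mathcal S(u,t))-\tau$. Hence,

$$p(\mathcal S(u,t))-\tau\le d^\top Q(u,t)d\le\Lambda(u,t)\|d\|_2^2\le\Lambda(u,t)\|d\|_1 .$$

This gives $\|d\|_1\ge H(u)$. The claim follows from $\mu x\le u+\mathbb 1$. ∎

Since $\hat x$ is binary, (5) is linear on $[0,1]^n$. For fixed $m$, its right-hand side can be computed in polynomial time.

## 4. Separation Routine

We now choose $\hat x$, $\pi$, and $\nu$ for a sampled instance.

### 4.1. Probabilistic Estimates

We use the Vapnik–Chervonenkis (VC) inequality in the following form; see [23]. Consider $M$ independent random points and a class of sets of VC dimension $d$. With probability at least $1-e^{-2t^2/M}$, the number of points in every set of the class is within $O(\sqrt{dM})+t$ of its expectation. The usual proof by symmetrization does not require identical distributions.

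**Lemma 1.** *W.h.p., the following holds for all $\pi,\rho\in\mathbb R^m$, all intervals $J$, and all $\gamma>0$, where $r=c-\mu^\top\pi$.*

*(a) At most $n\,\mathrm{length}(J)+n^{3/5}$ items have $r_i\in J$.*

*(b) The number of items with $0<|r_i|\le\gamma$ and $r_i(\mu^\top\rho)_i\le0$ is at least*
$$\gamma\,|\{i:\gamma\le(\mu^\top\pi)_i\le1-\gamma\}|-n^{3/5}.$$

*Proof.* Both statements count the points $(c_i,\mu_{\cdot i})\in\mathbb R^{m+1}$ in a Boolean combination of boundedly many halfspaces. By the VC inequality, it suffices to bound the expected counts. This is immediate for (a). In (b), an item with $\gamma\le(\mu^\top\pi)_i\le1-\gamma$ qualifies for all $r_i\in(0,\gamma)$ or for all $r_i\in(-\gamma,0)$. Each of these events has probability $\gamma$. ∎

From now on, we fix $c>0$ with these properties. All remaining probabilities refer to the scenarios.

Let $\Phi$ be the standard normal distribution function. For $x\ne0$, put

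$$\omega_j(x)=\Big(\sum_i\sigma_{ji}^2x_i^2\Big)^{1/2},\qquad G_x(u)=\prod_{j=1}^m\Phi\Big(\frac{b_j-u_j}{\omega_j(x)}\Big).$$

A scenario is satisfied by $x$ with probability $G_x(\mu x)$. The sets $\{A:Ax\le b\}$ form a class of VC dimension $O(n)$, and $N\ge n^{3/2}$. Therefore, w.h.p.,

$$|p(\{s:A^sx\le b\})-G_x(\mu x)|=O(n^{-1/4})\quad\text{for all }x\ne0. \tag{6}$$

Let $x^0$ solve the nominal problem $v^0=\max\{c^\top x:\mu x\le b,\ x\in[0,1]^n\}$. Some row is tight at $x^0$, so the bounds on $b$ give $\|x^0\|_1\ge\kappa n$ and $\|\mathbb 1-x^0\|_1\ge\kappa^2n$. In particular, $\omega_j(x^0)=\Theta(\sqrt n)$. We abbreviate

$$G=G_{x^0},\qquad \psi(t)=\min\{t/\sqrt n,1\}.$$

The function $G$ is decreasing, log-concave, and $O(n^{-1/2})$-Lipschitz.

**Lemma 2.** *Let $x\in[0,1]^n$.*

*(a) If $\mu x\le b+O(\sqrt n)\mathbb 1$ and $c^\top x\ge v^0-O(\sqrt n)$, then $\|x-x^0\|_1=O(n^{3/4})$.*

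*(b) If $\|x-x^0\|_1=O(n^{3/4})$, then $\sup_u|G_x(u)-G(u)|=O(n^{-1/4})$.*

*Proof.* (a) Let $\pi^0$ be an optimal dual vector and $r^0=c-\mu^\top\pi^0$. From $b^\top\pi^0\le v^0\le n$, we get $\|\pi^0\|_1=O(1)$. Complementary slackness yields

$$\sum_i|r_i^0|\,|x_i-x_i^0|=v^0-c^\top x+(\pi^0)^\top(\mu x-b)\le O(\sqrt n).$$

Thus, the items with $|r^0_i|>n^{-1/4}$ contribute $O(n^{3/4})$ to $\|x-x^0\|_1$. By Lemma 1(a), there are only $O(n^{3/4})$ other items.

(b) We have $\omega_j(x)/\omega_j(x^0)=1+O(n^{-1/4})$, and $z\Phi'(z)$ is bounded. ∎

**Lemma 3.** *There is a constant $\kappa_0>0$ with the following properties.*

*(a) If $G(u)=1-\tau$, then there is a row $j$ such that, for all $t\ge0$,*
$$G(u+te_j)\le1-\tau-\kappa_0\psi(t),\qquad G(u-te_j)\ge1-\tau+\kappa_0\psi(t).$$

*(b) Let $t\ge0$. If $G(u)\le1-\tau$, then $G(u+t\mathbb 1)\le1-\tau-\kappa_0\psi(t)$. If $G(u)\ge1-\tau$, then $G(u-t\mathbb 1)\ge1-\tau+\kappa_0\psi(t)$.*

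*Proof.* (a) The smallest factor of $G(u)$ lies in $[1-\tau,(1-\tau)^{1/m}]$, so its argument lies in a fixed compact interval. Moving the corresponding $u_j$ by $t$ changes this factor by $\Omega(\psi(t))$. The product of the other factors is at least $1-\tau$.

(b) Move $u$ along $\mathbb 1$ until $G(u)=1-\tau$. Then apply (a) and monotonicity. ∎

### 4.2. The Reference Point

Let $\mathcal U=\{u\in[-n:n]^m:G(u)\ge1-\tau\}$ and consider

$$v^*=\max\{c^\top x:\ \mu x\le u,\ u\in\operatorname{conv}\mathcal U,\ x\in[0,1]^n\}. \tag{7}$$

For fixed $m$, this is a linear problem of polynomial size. Let $\pi\ge0$ be an optimal multiplier of the constraint $\mu x\le u$. With $r=c-\mu^\top\pi$ and $h=\max_{u\in\mathcal U}\pi^\top u$, duality gives

$$v^*=h+\sum_i r_i^+. \tag{8}$$

Fix an optimal $u$, take an optimal $x$ with at most $m$ fractional entries, and round it down to obtain $\hat x$. Then $c^\top\hat x\ge v^*-m$, and $G(\mu\hat x)\ge1-\tau$ by log-concavity. Moreover, $\hat x_i=1$ if $r_i>0$, and $\hat x_i=0$ if $r_i<0$. None of these objects depends on the scenarios.

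**Lemma 4.** *(a) We have $v^*\ge v^0-O(\sqrt n)$, $\mu\hat x\le b+O(\sqrt n)\mathbb 1$, and $\|\hat x-x^0\|_1=O(n^{3/4})$. The vector $\hat x$ has $\Omega(n)$ zeros and $\Omega(n)$ ones, and $\|\pi\|_1=\Theta(1)$.*

*(b) Let $u\in[0,n]^m$ and let $t\ge1$ be an integer with $\pi^\top u>h+(2t+1)\|\pi\|_1$. Then $t\le n$ and $G(u-t\mathbb 1)\le1-\tau-\kappa_0\psi(t)$.*

*Proof.* (a) For a large constant $C$, the set $\mathcal U$ contains $\lfloor b\rfloor-\lceil C\sqrt n\rceil\mathbb 1$. Scaling $x^0$ by $1-O(n^{-1/2})$ gives the bound on $v^*$. The same point shows that $n\ge h\ge\kappa n\|\pi\|_1/2$, so $\|\pi\|_1=O(1)$.

Every factor of $G(\mu\hat x)$ is at least $1-\tau$, which gives the bound on $\mu\hat x$. Lemma 2(a) now applies and also yields the numbers of zeros and ones. Every zero of $\hat x$ has $c_i\le(\mu^\top\pi)_i\le\|\pi\|_1$. Lemma 1(a), applied with the multiplier $0$, thus implies $\|\pi\|_1=\Omega(1)$.

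(b) Since $h\ge0$, we have $2t<n$. The point $u'=\lfloor u\rfloor-2t\mathbb 1$ lies in $[-n:n]^m$ and satisfies $\pi^\top u'>h$. Hence $G(u')<1-\tau$. As $u-t\mathbb 1\ge u'+t\mathbb 1$, the claim follows from Lemma 3(b). ∎

**Proposition 2.** *W.h.p.,*
$$v^*-O(n^{1/4})\le v_B\le v_C\le v^*+O(n^{1/4}),$$
*and a feasible binary point of value at least $v^*-O(n^{1/4})$ is found in polynomial time.*

*Proof.* Remove $\lceil Cn^{1/4}\rceil$ items from $\hat x$. By Lemma 3(b), the resulting point $x$ has $G(\mu x)\ge1-\tau+\kappa_0\kappa Cn^{-1/4}$. For a large constant $C$, this margin exceeds the errors in (6) and Lemma 2(b), so $x$ is feasible.

Now let $x\in[0,1]^n$ be feasible with $c^\top x\ge v^*$. By (6), $G_x(\mu x)\ge1-\tau-O(n^{-1/4})$, and hence $\mu x\le b+O(\sqrt n)\mathbb 1$. Lemma 2 gives $G(\mu x)\ge1-\tau-O(n^{-1/4})$. By Lemma 4(b) and monotonicity, $\pi^\top\mu x\le h+O(n^{1/4})$. We conclude from $c^\top x=\pi^\top\mu x+r^\top x$ and (8). ∎

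The upper bound in Proposition 2 is not a dual bound, because it fails for some choices of the scenarios. The next bound is valid for all of them.

### 4.3. The Resulting Dual Bound

**Theorem 1.** *Given a sampled instance together with $\mu$ and $\sigma$, form Inequality (5) with the above $\hat x$ and $\pi$ and with $\nu=n^{-1/3}$. This takes polynomial time. The value*
$$v_{\mathrm{sp}}=\max\{c^\top x:x\in[0,1]^n\text{ satisfies (5)}\}$$
*is always at least $v_C$, and w.h.p. it is at most $v_B+O(n^{1/3})$.*

*Proof.* Validity follows from Proposition 1. We first show that, w.h.p.,

$$\Lambda(u,t)=O(\psi(t)/t^2)\quad\text{for all }u\text{ and }t. \tag{9}$$

Fix $j$, $u_j$, and $t$. Put $D=u_j+E^s_j\hat x-b_j$, and let $w^s=D^{-2}$ if $D\ge t$ and $w^s=0$ otherwise. Define $Q_j=N^{-1}\sum_sw^s(E^s_j)^\top E^s_j$. Then $Q(u,t)\preceq\sum_jQ_j$, so it suffices to bound $\|Q_j\|$.

Decompose the row $\xi^s_j$ into its component $\zeta^s=E^s_j\hat x/\omega_j(\hat x)$ along the vector $(\sigma_{ji}\hat x_i)_i$ and its orthogonal part. The weight $w^s$ depends only on $\zeta^s$. The orthogonal parts form a standard Gaussian $N\times(n-1)$ matrix $\Gamma$ that is independent of the weights. Chevet's inequality and Gaussian concentration [23] give

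$$\|\operatorname{diag}(\sqrt w)\,\Gamma\|=O\Big(\sqrt{\textstyle\sum_sw^s}+\sqrt{n\max_sw^s}\Big)$$

with probability $1-e^{-\Omega(n)}$. Since $\sigma_{ji}\le1$ and $w^s\le t^{-2}$, we obtain

$$t^2\|Q_j\|=O\Big(\frac1N\sum_st^2w^s\big(1+(\zeta^s)^2\big)+\frac nN\Big).$$

The expectation of a summand is at most $2$. Since $(1+z^2)\Phi'(z)$ is bounded, it is also at most

$$O\Big(\frac{t^2}{\omega_j(\hat x)}\int_t^\infty\frac{\mathrm dD}{D^2}\Big)=O(t/\sqrt n).$$

The summands are independent and bounded by $1+(\zeta^s)^2$. By Bernstein's inequality, their average exceeds its expectation by $n^{-1/2}$ with probability $e^{-\Omega(\sqrt n)}$. Finally, $n/N\le n^{-1/2}\le\psi(t)$ and $t^2n^{-3}\le\psi(t)$. A union bound proves (9).

The expectation of $p(\mathcal S(u,t))$ is $1-G_{\hat x}(u-t\mathbb 1)$. By Hoeffding's inequality and Lemma 2(b), w.h.p.,

$$p(\mathcal S(u,t))\ge1-G(u-t\mathbb 1)-O(n^{-1/4})\quad\text{for all }u\text{ and }t .$$

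Suppose that $a=\pi^\top u-h\ge Cn^{1/4}$ for a large constant $C$, and take $t=\lfloor a/(4\|\pi\|_1)\rfloor$. Lemma 4(b) gives $p(\mathcal S(u,t))-\tau\ge\kappa_0\psi(t)/2$. With (9), this yields $H(u)=\Omega(t^2)=\Omega(a^2)$. Consequently,

$$\alpha\le h+O(n^{1/4})+\max_{a\ge0}\{a-\Omega(\nu a^2)\}=h+O(n^{1/3}).$$

Now let $x\in[0,1]^n$ satisfy (5). Since $r_ix_i=r_i^+-|r_i|\,|x_i-\hat x_i|$, we have

$$c^\top x\le\alpha+\sum_i\big(r_ix_i+\nu|x_i-\hat x_i|\big)\le\alpha+\sum_ir_i^++\nu\,|\{i:|r_i|\le\nu\}| .$$

By Lemma 1(a), the last term is at most $\nu(2\nu n+n^{3/5})=O(n^{1/3})$. The claim follows from (8) and Proposition 2. ∎

## 5. Closures for the CCMKP

Both lower bounds rely on items that can be exchanged at little cost and with almost no change in the expected loads. For a set $J$ of items, let $d^J$ have the entries $1-2\hat x_i$ on $J$ and zeros elsewhere. Adding $d^J$ to $\hat x$ flips the items in $J$.

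**Lemma 5.** *There are constants $\kappa_1,\kappa_2,\gamma_0>0$ such that, for every $\gamma\in[n^{-7/18},\gamma_0]$, there is a list of $L=\lceil\kappa_1\gamma n\rceil$ distinct items, called the core, with the following properties.*

*(a) Every set $J$ of consecutive core items has $\|\mu d^J\|_\infty\le4m$ and $c^\top d^J\ge-\gamma|J|-O(1)$.*

*(b) At least $\kappa_2n$ items outside the core have $\hat x_i=0$ and $c_i\ge\kappa_2$. We call them spare items.*

*Proof.* Let $I=\{i:0<|r_i|\le\gamma\}$ and $g_i=(1-2\hat x_i)\mu_{\cdot i}$. By linear duality,

$$\max\Big\{\sum_{i\in I}t_i:\sum_{i\in I}t_ig_i=0,\ t\in[0,1]^I\Big\}=\min_{\rho\in\mathbb R^m}\sum_{i\in I}(1+\rho^\top g_i)^+ .$$

On $I$, we have $1-2\hat x_i=-\operatorname{sign}(r_i)$. Hence, every item counted in Lemma 1(b) contributes at least $1$ to the right-hand side.

For small $\gamma_0$, all items have $(\mu^\top\pi)_i\ge\kappa\|\pi\|_1\ge\gamma$. The $\Omega(n)$ ones of $\hat x$ have $(\mu^\top\pi)_i\le c_i$, and at most $\gamma n+n^{3/5}$ of them have $c_i>1-\gamma$. Since $\gamma n\ge n^{11/18}$, Lemma 1(b) shows that the common optimal value is $\Omega(\gamma n)$.

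An optimal vertex $t$ has at most $m$ fractional entries. The Steinitz lemma [12] states that vectors in $\mathbb R^m$ of norm at most one and with sum zero can be ordered so that all partial sums have norm at most $m$. We apply it to the nonzero vectors $t_ig_i$ and then delete the fractional ones. The partial sums now have maximum norm at most $2m$. For small $\kappa_1$, at least $L$ items remain, and the first $L$ of them form the core.

This proves (a), because $c^\top d^J=r^\top d^J+\pi^\top\mu d^J$. Part (b) follows from Lemma 1(a) for small $\kappa_2$ and $\gamma_0$, because $\hat x$ has $\Omega(n)$ zeros. ∎

**Theorem 2.** *W.h.p., a sampled instance admits a point $(\bar x,\bar y)\in[0,1]^n\times[0,1]^N$ that satisfies (2), all inequalities (3), and all inequalities (4), and has $c^\top\bar x\ge v_C+\Omega(n)$.*

*Proof.* We use two constants $\varepsilon,\gamma>0$, which are chosen in this order. Take the core for $\gamma$. Obtain $\bar x$ from $\hat x$ by setting all core items to $1/2$ and $\lceil\varepsilon\gamma n\rceil$ spare items to $1$. Put $\bar y=(1-\tau)\mathbb 1$. By Lemmas 4 and 5 and the Gaussian tail bound, w.h.p.,

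$$A^s\bar x\le b+(\varepsilon\gamma+o(1))\,n\,\mathbb 1\quad\text{for all }s.$$

For $s\ne s'$, let $d^{ss'}$ vanish outside the core and put

$$d^{ss'}_i=\tfrac12\operatorname{sign}\sum_j(\xi^{s'}_{ji}-\xi^s_{ji})$$

on the core. Thus $d^{s's}=-d^{ss'}$. For fixed $s,s',j$, the core terms $A^s_{ji}d^{ss'}_i$ are independent and sub-Gaussian. Their means are at most $-2\kappa_3$ for a constant $\kappa_3>0$ that depends only on $\kappa$ and $m$. Hence, w.h.p., $A^sd^{ss'}\le-\kappa_3L\mathbb 1$ for all $s\neq s'$. With $\varepsilon=\kappa_1\kappa_3\min\{\tau,1-\tau\}/2$, we get

$$\bar x+\tau d^{ss'}\in P^s\quad\text{and}\quad\bar x+(1-\tau)d^{ss'}\in P^s. \tag{10}$$

Moreover, $c^\top\bar x\ge v^*+(\kappa_2\varepsilon\gamma-\kappa_1\gamma^2)n-O(1)$. For small $\gamma$, this is $v_C+\Omega(n)$ by Proposition 2.

We now check the constraints. The identity

$$\bar x=(1-\tau)\big(\bar x+\tau d^{ss'}\big)+\tau\big(\bar x+(1-\tau)d^{s's}\big)$$

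shows that $\bar x\in(1-\tau)P^s+\tau P^{s'}$ for all $s\ne s'$. This implies (2). At $\bar y$, the right-hand side of (4) equals $(1-\tau)\beta^{s_1}+\tau\bar\beta$ if $\ell\ge1$. Thus, (4) follows by taking $s=s_1$ and another scenario $s'$ with $\beta^{s'}\ge\bar\beta$. The case $\ell=0$ is weaker.

For (3), let $d^s$ be the average of $d^{ss'}$ over $s'\in\bar{\mathcal S}\setminus\{s\}$. Then $\sum_{s\in\bar{\mathcal S}}d^s=0$, and $\bar x+\tau d^s\in P^s$ by (10). Put $\bar w=R/|\bar{\mathcal S}|\le(1-\tau)/N$. For each item $i$, the weights $w_i^s=\bar w(1+2\tau d^s_i)$ belong to $W$ and satisfy $\bar x_iw^s_i=\bar w(\bar x_i+\tau d_i^s)$. The left-hand side of (3) is therefore at most

$$\sum_{s\in\bar{\mathcal S}}\bar w(\lambda^s)^\top A^s(\bar x+\tau d^s)\le\sum_{s\in\bar{\mathcal S}}\bar w(\lambda^s)^\top b,$$

which is at most the right-hand side. ∎

Since $v_C\le n$, even exact separation of all three families leaves a relative gap that does not tend to zero.

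## 6. Complexity of Computing Dual Bounds

A *bounding procedure* is a polynomial-time algorithm, possibly randomized, that receives an instance of (1) together with $\mu$ and $\sigma$. For every input, it must return a number that is at least $v_B$. Examples are efficiently solvable linear or semidefinite relaxations and any branch-and-cut method that is stopped after polynomial time.

An *LWE sample* with secret $z\in\{0,1\}^k$ is a pair $(g,g_0)\in\mathbb Z_q^k\times\mathbb Z_q$ with $g_0=g^\top z+e \bmod q$. Here, $g$ is uniform and $e$ is drawn independently from a distribution $\chi$ on $\mathbb Z$. A quantity is *negligible* if it vanishes faster than every inverse polynomial.

**Assumption 1 (LWE).** *There are $q=q(k)\in[16k,k^{O(1)}]$ and $\chi=\chi(k)$ such that $\mathbb P(|e|>q/16)$ is negligible and the following holds. For a uniform secret $z$, every family of polynomial-size circuits has advantage $o(1)$ in distinguishing polynomially many LWE samples from uniform samples.*

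This version with a binary secret follows from the standard LWE assumption [19] with polynomial modulus and inverse-polynomial noise rate; see [4, 16].

We need two facts about a centered normal variable $Y$ with density $f$ and standard deviation $\omega$. To *sample $Y$ on a coset* $y+\Delta\mathbb Z$ means to choose a point of the coset with probability proportional to $f$.

**Lemma 6.** *Suppose that $\omega/\Delta\ge n^{\Omega(1)}$.*

*(a) If $y$ is uniform modulo $\Delta$, the sample is within negligible total variation distance of $Y$.*

*(b) For fixed $y$, the sample is at most $y$ with probability $\Phi((y+\Delta/2)/\omega)+O(\Delta^2/\omega^2)$.*

*Proof.* Poisson summation gives $Z(y):=\Delta\sum_{l\in\mathbb Z}f(y+l\Delta)=1+O(e^{-\omega^2/\Delta^2})$. In (a), the sample has the density $f/Z$. In (b), the probability is $\Delta\sum_{l\le0}f(y+l\Delta)/Z(y)$. The numerator is the midpoint rule for $\int_{-\infty}^{y+\Delta/2}f$, and its error is $O(\Delta^2\int|f''|)=O(\Delta^2/\omega^2)$. ∎

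By (b), placing a load on a suitable grid acts like an increase of the capacity by half the mesh. We use LWE samples to do this for one secret solution.

**Theorem 3.** *Suppose that Assumption 1 holds and let $\varepsilon>0$. On a sampled instance, every bounding procedure w.h.p. returns a value of at least $v_C+n^{1/3-\varepsilon}$.*

*Proof.* Fix $0<\delta<\min\{1/18,2\varepsilon/3\}$ and put

$$\gamma=n^{-1/3-\delta},\qquad k=\lceil n^\delta\rceil,\qquad\Delta=n^{1/3-3\delta/2}.$$

Take the core for $\gamma$. Each of $n^{1/4}$, $n^{1/3-\varepsilon}$, $k$, and $\gamma L$ is $o(\Delta)$.

*Step 1: Candidate solutions.* Cut $k$ disjoint blocks $J_1,\dots,J_k$ of $\lfloor L/k\rfloor$ consecutive items from the core. Obtain $x'$ from $\hat x$ by adding $\lceil\kappa_4\Delta\rceil$ spare items, where $\kappa_4>0$ is a small constant. For $z\in\{0,1\}^k$, the point

$$x(z)=x'+\sum_{l=1}^kz_ld^{J_l}$$

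is binary and has $\|x(z)-x^0\|_1=O(n^{3/4})$. By Lemma 5,

$$c^\top x(z)\ge v^*+\kappa_2\kappa_4\Delta/2 . \tag{11}$$

Choose $\hat u\ge\mu\hat x$ with $G(\hat u)=1-\tau$, and let row $1$ be the row given by Lemma 3(a) for $\hat u$. Put $\bar u=\hat u+2\kappa_4\Delta\mathbb 1$. Then $\mu x(z)\le\bar u$ for all $z$. Since $G$ is $O(n^{-1/2})$-Lipschitz, we can choose $\kappa_4$ so that

$$G(\bar u-\tfrac\Delta4e_1)\ge1-\tau+\frac{\kappa_0\Delta}{8\sqrt n}. \tag{12}$$

Write $a=b_1-\bar u_1$.

*Step 2: From a sample to a scenario.* Given $(g,g_0)$, put $\theta_l=(g_l+U_l)/q$ for $l\in[0:k]$, where the $U_l$ are independent and uniform on $[0,1)$. We construct a matrix $A=\mu+E$ whose rows $2,\dots,m$ are drawn as in a sampled instance.

For the first row, let $J=J_1\cup\dots\cup J_k$ and consider

$$Y_l=E_1d^{J_l},\quad l\in[1:k],\qquad Y_0=\sum_{i\notin J}E_{1i}x'_i .$$

In a sampled instance, these are centered normal variables that depend on disjoint sets of entries. The standard deviation of $Y_l$ is $\Theta(\Delta n^{\delta/2})$ for $l\ge1$, and that of $Y_0$ is $\omega_0=\Theta(\sqrt n)$. We generate the row as follows.

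1. For $l\in[1:k]$, sample $Y_l$ on the coset $\Delta\theta_l+\Delta\mathbb Z$. Draw the entries in $J_l$ from their normal distribution conditioned on $Y_l$.
2. Compute $Y'=\sum_{i\in J}E_{1i}x_i'$. Sample $Y_0$ on the coset $a-\Delta/8-Y'-\Delta\theta_0+\Delta\mathbb Z$. Draw the entries outside $J$ from their normal distribution conditioned on $Y_0$.

The construction does not use the secret. We apply it independently to $N$ samples to obtain an instance of (1).

*Step 3: Uniform samples.* Here, $\theta_0,\dots,\theta_k$ are independent and uniform modulo $1$. By Lemma 6(a), the constructed scenarios are within negligible total variation distance of those of a sampled instance.

*Step 4: LWE samples.* Fix the secret $z$. Then $\theta_0=\sum_{l\ge1}z_l\theta_l+e'$ modulo $1$, where $|e'|\le1/16+k/q\le1/8$ except with negligible probability. Put

$$V=Y'+\sum_{l\ge1}z_lY_l=\sum_{i\in J}E_{1i}x_i(z),$$

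so that $E_1x(z)=V+Y_0$. The coset on which $Y_0$ is sampled contains the point

$$a-\Delta/8-\Delta e'-V\in[a-V-\Delta/4,\ a-V].$$

Condition on all random choices made before $Y_0$. By Lemma 6(b), the event $V+Y_0\le a$ has probability at least

$$\Phi\Big(\frac{a-V+\Delta/4}{\omega_0}\Big)-O(\Delta^2/n).$$

The numbers $\theta_1,\dots,\theta_k$ are still independent and uniform. By Lemma 6(a), $V$ is thus within negligible distance of a centered normal variable with variance $\omega_1(x(z))^2-\omega_0^2$. Taking expectations gives

$$\mathbb P\big(E_1x(z)\le a\big)\ge\Phi\Big(\frac{a+\Delta/4}{\omega_1(x(z))}\Big)-O(\Delta^2/n).$$

The other rows are independent of the first one, and $\mu x(z)\le\bar u$. Using Lemma 2(b) and (12), we obtain

$$\mathbb P(Ax(z)\le b)\ge G_{x(z)}(\bar u-\tfrac\Delta4e_1)-O(\Delta^2/n)\ge1-\tau+\frac{\kappa_0\Delta}{16\sqrt n}.$$

Given $z$, the $N\ge n^{3/2}$ scenarios are independent. By Hoeffding's inequality, $x(z)$ is feasible w.h.p.

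*Step 5: Comparing the two cases.* Run the bounding procedure on the constructed instance and test whether its output is at least $v^*+\kappa_2\kappa_4\Delta/2$. The fixed data $c,b,\mu,\sigma$ and the objects of Step 1 can be built into a circuit. The normal variables can be sampled in polynomial time with negligible error. Since $n$ and $N$ are polynomial in $k$, the test is a randomized circuit of size $k^{O(1)}$.

For LWE samples, the test succeeds w.h.p. by (11), Step 4, and the validity of the bound. By Assumption 1, it also succeeds w.h.p. for uniform samples, and hence, by Step 3, for a sampled instance. There, Proposition 2 gives $v_C\le v^*+O(n^{1/4})$ w.h.p. The output thus exceeds $v_C$ by $\Omega(\Delta)$. ∎

**Corollary 1.** *Suppose that Assumption 1 holds. Consider an algorithm that solves every instance of (1) exactly, with binary or with continuous variables. On a sampled instance, it w.h.p. exceeds any given polynomial time bound.*

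*Proof.* Stop the algorithm at the time bound. Return its value if it has finished and $\|c\|_1$ otherwise. This is a bounding procedure, so w.h.p. its output is not the optimal value. ∎

## 7. Conclusion

On sampled instances, the multi-disjunctive, mixing, and quantile closures miss the optimal value by a constant fraction. One spectral inequality reduces the relative gap to $O(n^{-2/3})$, and under the LWE assumption no bounding procedure achieves a better exponent. The obstacle is the proof of optimality: a solution within $O(n^{1/4})$ of the optimum is easy to find, but its quality cannot be certified to that accuracy.

The results are asymptotic, and we make no claim about performance on instances of the size used in [6]. In particular, computing the right-hand side of (5) enumerates $(n+1)^m$ load vectors. It remains open whether the same order of the gap can be achieved with a running time that is polynomial in $m$. The best gap for $N<n^{3/2}$ and for correlated weights is open as well.
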